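# Which Hypergraphs Are Vulnerable? Laplacian Drift, Stealth, and Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph Neural Networks (HGNNs) pass messages through the normalized Laplacian, and structural attacks with row and column budgets make this operator drift. Existing bounds on the drift use only degree statistics, so they do not say how vulnerable a given hypergraph is. We determine the largest drift on a given hypergraph up to absolute constants. We do so for unrestricted attacks and, under a granularity condition, for stealthy attacks that preserve every node degree. With balanced budgets and unrestricted attacks, all hypergraphs are equally vulnerable up to constants, as are all graphs. When the budgets differ by a factor $\kappa$, small-set expansion decides vulnerability. We then settle how well the largest drift can be computed. Under the Small-Set Expansion Hypothesis, the best polynomial-time approximation ratio is $\Theta(\kappa/\log\kappa)$ if the column budget is larger, and $\Theta(\sqrt{\kappa/\log\kappa})$ if the row budget is larger. Stealth leaves the first ratio unchanged and reduces the second to a constant.

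## 1. Introduction

Hypergraphs record group interactions, such as the authors of a paper or the items in an order. Spectral HGNNs (Feng et al., 2019) learn from such data by repeatedly smoothing with the normalized Laplacian of Zhou et al. (2006). An attacker who edits the incidence matrix therefore edits every layer. Arafat et al. (2026) measure this effect by the *Laplacian drift*, the change of the Laplacian in spectral norm. They bound it using row budgets, column budgets and extreme degrees, and they design an attack with a stealth penalty on node degrees. A defender, however, holds one particular hypergraph. We ask *which hypergraphs are vulnerable, and whether one can tell efficiently.*

**Why Can Degrees Not Answer This Question?** Suppose each hyperedge may change by a fraction $\beta$, and each node by a much smaller fraction $\alpha$. The rows limit the total number of edits. Hence the column budget can be exhausted only on hyperedges that hold a fraction $\alpha/\beta$ of the volume. The harm depends on whether some signal stays concentrated on such a set after averaging, which is an expansion property. Graphs hide this phenomenon, because symmetry forces their two budgets to agree.

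**Related Works: Drift and Small Sets.** The closest work is Theorems 1 and 2 of Arafat et al. (2026), whose lower bounds concern specially constructed instances. For graphs, Kenlay et al. (2021) bound the drift of a given perturbation from above, and Lin et al. (2022) search for spectral attacks with gradients. None of these works determines the optimum on a given input.

Our answer involves variants of the spectral profile (Goel et al., 2006), which are sparse eigenvalues. The semidefinite relaxation we use is due to d'Aspremont et al. (2007), and Raghavendra et al. (2010) round such a relaxation with Gaussian thresholds. Chan et al. (2016) rule out constant ratios for sparse PCA under the Small-Set Expansion Hypothesis. Ghoshal and Lee (2022) obtain a tight ratio of the form $\kappa/\log\kappa$ for densest subgraph. Our reduction starts from the permuted product of Raghavendra and Steurer (2010) and Raghavendra et al. (2012). The soundness bound of the latter has an additive error that ignores tiny sets, but one tiny set can cause a large drift. We control all small sets by a stopped version of the hypercontractive induction of Bonami (1970), in the spirit of Keevash et al. (2024).

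We make **two contributions**.

**i) Characterization:** We give formulas for the largest drift and the largest stealthy drift on a given hypergraph (Theorems 2 and 3). They hold up to absolute constants and contain no condition numbers. One of two simple *flooding* attacks is always near-optimal for the unrestricted attacker.

**ii) Computation:** We give an efficient attack and certificate (Theorem 4), and show that their ratios are optimal up to constants (Theorem 5). Only this last theorem needs a complexity hypothesis.

## 2. Background: Hypergraphs and Their Laplacians

A **hypergraph** with nodes $V$ and hyperedges $E$ is a matrix $H\in\mathbb R_{\ge0}^{V\times E}$ with positive row sums $d_v$ and column sums $\delta_e$. These form the diagonal matrices $D_v$ and $D_e$. Let $N=\sum_v d_v$, and define the probability measures $\mu_v=d_v/N$ and $\nu_e=\delta_e/N$. For a $V\times E$ matrix $M$, write $\bar M=D_v^{-1/2}MD_e^{-1/2}$. Then
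$$B\triangleq\bar H,\qquad P\triangleq BB^\top,\qquad L_H\triangleq I-P .$$
The unit vectors $u=\sqrt\mu$ and $w=\sqrt\nu$ satisfy $Bw=u$ and $B^\top u=w$, and $\|B\|=1$. We remove this trivial direction by setting
$$Q=I-uu^\top,\qquad B_0=QB=B-uw^\top,\qquad P_0=B_0B_0^\top=P-uu^\top .$$

Matrix norms are spectral, and $\Pi_S$ is the coordinate projection onto $S$. Primes mark perturbed quantities. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Small-Set Expansion.** The *retention* of a set under a random walk is the probability that a stationary step starting in the set ends in it. We use the hypothesis of Raghavendra and Steurer (2010) in the form whose No case covers all small sets, as in Chan et al. (2016).

**Hypothesis (SSEH).** *For every $\eta>0$ there is a rational $\zeta>0$ such that, for regular graphs on $n$ vertices, it is NP-hard to distinguish the following cases.*

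- **Yes:** *some set of $\zeta n$ vertices has retention at least $1-\eta$.*
- **No:** *every nonempty set of at most $\zeta n$ vertices has retention at most $\eta$.*

## 3. Formalizing Vulnerability & Stealth

**I. Budgeted Attacks.** Fix $\alpha,\beta\in(0,\frac12]$. An *attack* is a real matrix $\Delta$ with $H'=H+\Delta\ge0$ and
$$\sum_e|\Delta_{ve}|\le\alpha d_v\quad(v\in V),\qquad \sum_v|\Delta_{ve}|\le\beta\delta_e\quad(e\in E).$$
Let $\mathrm{Dr}(H)$ be the largest value of $\|L_H-L_{H'}\|$ over all attacks. On regular uniform hypergraphs, this is the Adversary-H of Arafat et al. (2026) with $\epsilon_{\rm row}=\alpha d$ and $\epsilon_{\rm col}=\beta\delta$. Put
$$\kappa=\max\{\alpha/\beta,\beta/\alpha\},\qquad\rho_V=\min\{1,\beta/\alpha\},\qquad\rho_E=\min\{1,\alpha/\beta\}.$$
Throughout, we assume that no single row or column budget exceeds one eighth of the total edit mass $\min\{\alpha,\beta\}N$:
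$$\mu_v\le\rho_V/8,\qquad \nu_e\le\rho_E/8. \tag{A1}$$

**II. Stealthy Attacks.** An attack is *stealthy* if $d'=d$, so that the stealth loss of Arafat et al. vanishes. Let $\mathrm{Dr}^{\rm st}(H)$ be the largest drift of a stealthy attack. To bound it from below, we will assume that any hyperedge can absorb the budget of any node:
$$\alpha d_v\le\beta\delta_e\quad\text{for all }v,e. \tag{A2}$$
In the regular uniform case, this says $\epsilon_{\rm row}\le\epsilon_{\rm col}$.

## 4. Flooding Attacks and Drift Certificates

Our results are expressed through two *small-set norms*:
$$s_V\triangleq\max_{S\subseteq V:\ \mu(S)\le\rho_V}\|P\Pi_S\|,\qquad s_E\triangleq\max_{S\subseteq E:\ \nu(S)\le\rho_E}\|B_0\Pi_S\| .$$

### 4.1. Designing the Flooding Attacks

*(a) Hyperedge flood.* Given $S\subseteq E$ with $\nu(S)\le\rho_E$, all nodes join the hyperedges of $S$ in proportion to their degrees. With $b=\beta/2$, set
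$$K_{ve}=b\,\mu_v\delta_e\,\mathbb I[e\in S],\qquad H'=(H+K)/(1+b\,\nu(S)).$$

*(b) Node flood.* Given $S\subseteq V$ with $\mu(S)\le\rho_V$, the nodes of $S$ join all hyperedges: $\Delta_{ve}=\alpha d_v\nu_e\,\mathbb I[v\in S]$. If $\mu(S)>\frac12$, we flood instead a subset of $S$ with measure in $[\frac14,\frac12]$.

**Proposition 1.** *The hyperedge flood is a stealthy attack with drift at least $\frac25\beta\|B_0\Pi_S\|^2$. The node flood is an attack with drift at least $\frac1{99}\alpha\|P\Pi_S\|$.*

### 4.2. Designing the Certificate

Both small-set norms have the form $s=\max_{\pi(S)\le\rho}\|M\Pi_S\|$. We relax this to
$$\hat s^2=\max\Big\{\operatorname{tr}(MXM^\top):\ X\succeq0,\ \operatorname{tr}X=1,\ \sum_{i,j}\sqrt{\pi_i\pi_j}\,|X_{ij}|\le\rho\Big\}. \tag{1}$$

---

**Algorithm 1** Flood and Certify

Run Steps 1–3 for $(M,\pi,\rho)=(P,\mu,\rho_V)$ and for $(M,\pi,\rho)=(B_0,\nu,\rho_E)$.

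1. Solve (1), obtaining $X$ and the value $\hat s_V$ or $\hat s_E$. Choose $\vartheta\ge0$ with $\Pr[|\mathcal N(0,1)|\ge\vartheta]=\rho$.
2. Draw $g\sim\mathcal N(0,X)$ and set $z_i=\sqrt{X_{ii}}\,\operatorname{sign}(g_i)\,\mathbb I[|g_i|\ge\vartheta\sqrt{X_{ii}}]$. Sort the indices by decreasing $|z_i|/\sqrt{\pi_i}$. Cut the list greedily into maximal consecutive blocks of measure at most $\rho$.
3. Repeat Step 2 a total of $O(\rho^{-3})$ times. Keep the block $S$ with the largest $\|M\Pi_S\|$.

**Return** the better of the two floods, together with
$$\mathrm{Cert}=28(\alpha\hat s_V+\beta\hat s_E^2),\qquad \mathrm{Cert}^{\rm st}=6(\beta\hat s_E^2+\sqrt{\alpha\beta}\,\hat s_E+\alpha\beta).$$

---

### 4.3. Theoretical Analysis

**I. Vulnerability of Graphs vs. Hypergraphs.** For a weighted graph $A$, an attack is a symmetric $\Delta$ with zero diagonal, $A+\Delta\ge0$ and row budgets $\alpha d_v$. The Laplacian is $I-D_v^{-1/2}AD_v^{-1/2}$. All proofs are in Appendix A.

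**Theorem 1** (Vulnerability of a graph). *On every graph with $\max_v\mu_v\le\frac18$, the largest drift lies between $\alpha/6$ and $5\alpha$.*

**Theorem 2** (Vulnerability of a hypergraph). *For every hypergraph satisfying (A1),*
$$\tfrac1{102}\,(\alpha s_V+\beta s_E^2)\ \le\ \mathrm{Dr}(H)\ \le\ 28\,(\alpha s_V+\beta s_E^2).$$

Consider the side with the larger budget, and the walk that crosses a random incidence to the other side and another one back. Let $h$ be the largest retention of a set of measure at most $1/\kappa$ under this walk.

**Corollary 1.** $h\lesssim \mathrm{Dr}(H)/\max\{\alpha,\beta\}\lesssim h^{1/4}$.

*Implications:* (1) The drift ranges in order from $\min\{\alpha,\sqrt{\alpha\beta}\}$ to $\max\{\alpha,\beta\}$, and Section 5 attains both ends. For balanced budgets the two ends meet, so hypergraphs behave like graphs. (2) The drift is negligible against the larger budget exactly when small sets expand almost perfectly. (3) The product $\alpha\beta$ does not determine the drift. At a fixed product, favoring rows never costs the attacker more than a constant. Favoring columns can multiply or divide the drift by $\sqrt\kappa$, depending on $H$.

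**II. The Price of Stealth.**

**Theorem 3** (Vulnerability to stealthy attacks). *Under (A1),*
$$\mathrm{Dr}^{\rm st}(H)\le6\,\big(\beta s_E^2+\sqrt{\alpha\beta}\,s_E+\alpha\beta\big).$$
*If (A2) also holds, the reverse inequality holds up to an absolute constant.*

*Implications:* (1) If $\alpha\ge\beta$, then $s_E^2=1-\lambda_2$, where $\lambda_2$ is the second smallest eigenvalue of $L_H$. Under (A2), therefore,
$$\mathrm{Dr}^{\rm st}(H)\asymp\sqrt{\alpha\beta(1-\lambda_2)}+\alpha\beta .$$
Auditing node degrees removes the dependence on small sets. (2) If $\beta\ge\alpha$, then $\mathrm{Dr}\asymp\alpha+\mathrm{Dr}^{\rm st}$. The audit gains at most a constant factor once $s_E^2\ge1/\kappa$.

**III. Computational Complexity.** Define the ratios $r$ and $r^{\rm st}$ as follows.

| Budgets | $r$ | $r^{\rm st}$ |
|---|---|---|
| $\beta\ge\alpha$ | $\kappa/\log(e\kappa)$ | $\kappa/\log(e\kappa)$ |
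| $\alpha\ge\beta$ | $\sqrt{\kappa/\log(e\kappa)}$ | $1$ |

**Theorem 4** (Efficient attack and certificate). *Algorithm 1 runs in polynomial time, and $\mathrm{Dr}\le\mathrm{Cert}\lesssim r\,\mathrm{Dr}$. With probability at least $0.9$, its attack has drift $\gtrsim\mathrm{Dr}/r$. Moreover $\mathrm{Dr}^{\rm st}\le\mathrm{Cert}^{\rm st}$, and $\mathrm{Cert}^{\rm st}\lesssim r^{\rm st}\,\mathrm{Dr}^{\rm st}$ under (A2).*

**Theorem 5** (Optimality). *Assume SSEH. Fix rational $\alpha,\beta\in(0,\frac12]$ with $\kappa$ above an absolute constant. For binary, regular, uniform hypergraphs satisfying (A1), it is NP-hard to distinguish the following cases.*

*(a) For $\beta>\alpha$, and even under (A2): some stealthy attack made of flips has drift $\gtrsim\beta/\log\kappa$, or $\mathrm{Dr}(H)\lesssim\alpha$.*

*(b) For $\alpha>\beta$: some attack made of flips has drift $\gtrsim\alpha/\sqrt{\log\kappa}$, or $\mathrm{Dr}(H)\lesssim\sqrt{\alpha\beta}$.*

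*Implications:* (1) Under SSEH, all four ratios in the table are optimal up to constants. (2) A certificate that ignores $H$ already has ratio $O(\kappa)$ or $O(\sqrt\kappa)$ for $\mathrm{Dr}$. In the worst case, efficient inspection of the hypergraph gains a factor $\log\kappa$ or $\sqrt{\log\kappa}$, and no more.

## 5. Case Analysis

**I. Equal Degrees, Different Drifts.** Take an all-ones block whose dimensions satisfy (A1) and (A2). Compare it with a disjoint union of at least $2\kappa$ copies. The node degrees and hyperedge sizes agree, yet Theorems 2 and 3 give the following orders.

| Hypergraph | $s_V$ | $s_E$ | $\mathrm{Dr}$ | $\mathrm{Dr}^{\rm st}$ |
|---|---|---|---|---|
| One block | $\sqrt{\rho_V}$ | $0$ | $\min\{\alpha,\sqrt{\alpha\beta}\}$ | $\alpha\beta$ |
| Many blocks | $1$ | $1$ | $\max\{\alpha,\beta\}$ | $\beta+\sqrt{\alpha\beta}$ |

**II. Comparison with the Existing Bound.** The second row conflicts with the upper bound stated in Theorem 2 of Arafat et al. (2026). Concretely, take 100 blocks and add the matrix $K$ of Section 4.1, with $b=\frac12$ and $S$ the hyperedges of one block. This only inserts weight, and it uses the budgets $\alpha=\frac1{200}$ and $\beta=\frac12$. By (2) below, the drift is at least $0.33$, whereas the stated bound is below $0.21$. The last display of their upper-bound proof contains the term $\alpha+\beta$, which the statement omits.

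## 6. Conclusion and Future Directions

We determined the vulnerability of a given hypergraph to budgeted attacks, with and without stealth. Unequal budgets bring small-set expansion into the problem, and with it computational hardness. Similar formulas for deeper filters, and for attacks that also preserve hyperedge sizes, are natural next steps.

*Limitations.* Drift measures the worst input signal and does not by itself imply a loss of accuracy. Our lower bounds in Theorems 1–3 allow real-valued edits, as does the theory of Arafat et al. Absolute budgets on irregular hypergraphs are covered only by comparison with relative ones. We did not optimize constants and ran no experiments.

# A. Details of Theoretical Analysis

## A.1. Proof for the Flooding Attacks

*Proof of Proposition 1.*

**Part a: Hyperedge flood.** Let $t=b\,\nu(S)\le\frac12\min\{\alpha,\beta\}$. The matrix $K$ has row sums $td_v$, so $H'$ has the original node degrees. The difference $H'-H=(K-tH)/(1+t)$ has absolute row sums at most $2td_v$ and absolute column sums at most $(b+t)\delta_e$. Both budgets hold.

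Scaling does not change the Laplacian, so we compute with $H+K$. Take a unit vector $x\perp u$ and put $y=B^\top x=B_0^\top x$. Since $\bar K=b\,u(\Pi_Sw)^\top$, we have $\bar K^\top x=0$. Hence
$$x^\top P'x=\frac1{1+t}\Big(\|y\|^2-\frac b{1+b}\|\Pi_Sy\|^2\Big),\qquad x^\top Px=\|y\|^2 .$$
Maximizing over $x$ gives
$$\|P-P'\|\ge\frac b{1+b}\|B_0\Pi_S\|^2, \tag{2}$$
and $b/(1+b)\ge\frac25\beta$.

**Part b: Node flood.** First let $0<m=\mu(S)\le\frac12$. Put $t=\alpha m\le\beta$, $\tau=\sqrt{1+\alpha}$ and $T=I+(\tau-1)\Pi_S$. The degrees in $S$ grow by the factor $\tau^2$, and all hyperedge sizes grow by $1+t$. So the budgets hold. Since $B+\bar\Delta=T^2uw^\top+B_0$ and $B_0w=0$,
$$P'=(Tuu^\top T+T^{-1}P_0T^{-1})/(1+t).$$
Let $\mathcal D=\|P-P'\|$, and note that $1-1/\tau\ge\alpha/3$.

**Step 1: Vectors supported on $S$.** For such a vector $x$,
$$(P-P')x=\langle u,x\rangle\Big(I-\frac{\tau T}{1+t}\Big)u+\Big(I-\frac{T^{-1}}{\tau(1+t)}\Big)P_0x. \tag{3}$$
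The first diagonal matrix has norm at most $\alpha$. The diagonal entries of the second are at least $\alpha/3$. For unit $x$ we have $|\langle u,x\rangle|\le\sqrt m$ and $\|P_0x\|\ge\|Px\|-\sqrt m$. Therefore
$$\mathcal D\ge\tfrac\alpha3\|P\Pi_S\|-\tfrac43\alpha\sqrt m. \tag{4}$$

**Step 2: Proving $\mathcal D\ge\alpha\sqrt m/24$.** Let $z=\Pi_Su$. Write $z^\top P_0z=\lambda m(1-m)$, where $\lambda\in[0,1]$.

Suppose $\lambda\le\frac34$. The unit vector $u'=(u+(\tau-1)z)/\sqrt{1+t}$ lies in the kernel of $L_{H'}$. Hence
$$\mathcal D\ge\|L_Hu'\|\ge\frac\alpha3\,\frac{z^\top L_Hz}{\|z\|}=\frac\alpha3\sqrt m\,(1-m)(1-\lambda)\ge\frac{\alpha\sqrt m}{24}.$$
If $\lambda>\frac34$, then (3) gives
$$\mathcal D\ge\frac{z^\top(P-P')z}{m}=\frac{\alpha(1-m)}{1+t}\Big(\frac\lambda{1+\alpha}-m(1-\lambda)\Big)\ge\frac{2\alpha}5\cdot\frac38 .$$

Combining Step 2 with (4) yields $\frac\alpha3\|P\Pi_S\|\le33\,\mathcal D$. If $\mu(S)>\frac12$, a subset of measure in $[\frac14,\frac12]$ exists by (A1). Step 2 then gives $\mathcal D\ge\alpha/48$, which suffices. ∎

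## A.2. Proof for the Vulnerability of Graphs

*Proof of Theorem 1.*

**Part a: Upper bound.** Apply Lemma 1 with $H=A$ and $\beta=\alpha$. The normalized adjacency matrix changes from $\bar A$ to $T^{-1}(\bar A+\bar\Delta)T^{-1}$. The difference is
$$T^{-1}\bar\Delta T^{-1}+(T^{-1}-I)\bar AT^{-1}+\bar A(T^{-1}-I),$$
whose norm is at most $(2+\sqrt2+1)\alpha\le5\alpha$.

**Part b: Lower bound.** Greedily choose disjoint sets $S_1,\dots,S_4$ with measures in $[\frac18,\frac14]$. Let $p_i$ be $\mu$ conditioned on $S_i$, and put $\Delta^{ij}=\frac{\alpha N}8(p_ip_j^\top+p_jp_i^\top)$. Both $\Delta^{12}+\Delta^{34}$ and $\Delta^{13}+\Delta^{24}$ are attacks, and they produce the same degrees $D_v'$.

The vectors $x_i=(D_v')^{1/2}\mathbf 1_{S_i}$ satisfy $\|x_i\|^2\le3N/8$. On the pair $(x_1,x_2)$, the bilinear forms of the two perturbed Laplacians differ by $\alpha N/8$. These Laplacians are thus at distance at least $\alpha/3$, so one attack has drift at least $\alpha/6$. ∎

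## A.3. Proofs for the Vulnerability of Hypergraphs

*Proof of Theorem 2.* Let $\Psi=\alpha s_V+\beta s_E^2$.

**Part a: Upper bound.** Use the notation of Lemma 1. Put $\omega=\|W_E^{1/2}B^\top\|$ and $M=(B+\bar\Delta)U(B+\bar\Delta)^\top$. Then
$$M-P=B(U-I)B^\top+\bar\Delta UB^\top+BU\bar\Delta^\top+\bar\Delta U\bar\Delta^\top$$
has norm at most $2\omega^2+4\sqrt\alpha\,\omega+2\alpha\beta$. Also
$$P'-P=T^{-1}(M-P)T^{-1}+(T^{-1}-I)PT^{-1}+P(T^{-1}-I).$$
By Lemma 2, the last two terms have total norm at most $(1+\sqrt2)\|W_VP\|\le4\alpha s_V$. Hence
$$\|P'-P\|\le4\omega^2+8\sqrt\alpha\,\omega+4\alpha\beta+4\Psi. \tag{5}$$

If $\alpha\le\beta$, then $s_V=1$. The identity $B^\top B=ww^\top+B_0^\top B_0$ and Lemma 2 give $\omega^2\le\alpha+2\beta s_E^2$. If $\alpha>\beta$, then $\omega^2\le\beta\le\sqrt{\alpha\beta}\le\sqrt2\,\alpha s_V$, again by Lemma 2. In both cases
$$\omega^2\le2\Psi,\qquad\sqrt\alpha\,\omega\le\sqrt2\,\Psi,\qquad\alpha\beta\le\Psi .$$
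So (5) is at most $28\Psi$.

**Part b: Lower bound.** Proposition 1 gives $\Psi\le(99+\frac52)\,\mathrm{Dr}(H)$. ∎

*Proof of Corollary 1.* Let $(M,\pi)=(B^\top B,\nu)$ if $\beta\ge\alpha$, and $(M,\pi)=(P,\mu)$ otherwise. Let $\lambda$ be the maximum of $\|\Pi_SM\Pi_S\|$ over $\pi(S)\le1/\kappa$.

The retention of $S$ is the Rayleigh quotient of $M$ at $\Pi_S\sqrt\pi$, so $h\le\lambda$. Lemma 3, applied to a nonnegative top eigenfunction on $S$, gives $\lambda^2\le2h$. Since $M\succeq\sqrt\pi\sqrt\pi^\top$, retention is at least measure. Thus $h\ge1/(2\kappa)$ by (A1).

If $\beta\ge\alpha$, then $\Psi/\beta=1/\kappa+s_E^2$ lies in $[\lambda,\lambda+1/\kappa]$. Otherwise $\lambda\le s_V\le\sqrt\lambda$, so $\Psi/\alpha$ lies in $[\lambda,\sqrt\lambda+1/\kappa]$. Theorem 2 completes the proof. ∎

*Proof of Theorem 3.* Write $\mathcal D=\mathrm{Dr}^{\rm st}(H)$ and
$$\psi_0=\alpha\beta,\qquad\psi_1=\sqrt{\alpha\beta}\,s_E,\qquad\psi_2=\beta s_E^2 .$$

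**Part a: Upper bound.** For a stealthy attack, $T=I$ and $P'u=Pu=u$. So $P'-P=Q(P'-P)Q$. With $C=Q\bar\Delta$,
$$P'-P=(CB_0^\top+B_0C^\top)+CUC^\top+\mathcal R, \tag{6}$$
where $\mathcal R=B_0(U-I)B_0^\top+C(U-I)B_0^\top+B_0(U-I)C^\top$. Lemmas 1 and 2 give $\|(U-I)B_0^\top\|\le2\sqrt{\psi_2}$ and
$$\|C\|^2\le\psi_0,\qquad\|CB_0^\top\|\le\sqrt2\,\psi_1,\qquad\|\mathcal R\|\le4\psi_2+4\|C\|\sqrt{\psi_2}. \tag{7}$$
Hence (6) has norm at most $4\psi_0+3\psi_1+6\psi_2$.

**Part b: Lower bound.** Proposition 1 gives $\psi_2\le\frac52\mathcal D$. It remains to bound $\psi_0$ and $\psi_1$.

**Step 1: Isolating the quadratic and linear terms.** Let $\Delta$ be any stealthy attack. Since $\|CUC^\top\|\ge\frac23\|C\|^2$, (6) and (7) imply
$$\|C\|^2\lesssim\mathcal D+\psi_1. \tag{8}$$
For $t\in(0,1]$, the matrix $t\Delta$ is also a stealthy attack. Applying (6) and (7) to it gives
$$\|CB_0^\top+B_0C^\top\|\lesssim\mathcal D/t+t\psi_0. \tag{9}$$

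**Step 2: Constructing a family of attacks.** By (A1), a set attaining $s_E$ splits greedily into at most 16 parts of measure at most $\rho_E/8$. Hence some nonempty $S$ has $\nu(S)\le\rho_E/8$ and $\|B_0\Pi_S\|\ge s_E/4$.

Take the node set $O$ and the matrix $F$ of Lemma 4. Choose disjoint groups $O_e\subseteq O$, for $e\in S$, with
$$\beta\delta_e\le\alpha\sum_{v\in O_e}d_v\le2\beta\delta_e .$$
The greedy choice works by (A2). It does not run out of nodes, since $2\beta\nu(S)\le\frac14\min\{\alpha,\beta\}\le\alpha\mu(O)$.

Set the rows of $F$ outside the groups to zero, and let $f_v$ be its row sums. Thus $f_v=\alpha d_v/16$ inside the groups. Each node can reinsert its deleted weight in two ways:
$$(K_1)_{ve}=f_v\,\mathbb I[e\in S,\ v\in O_e],\qquad (K_2)_{ve}=f_v\nu_e .$$
Both matrices have row sums $f_v$ and column sums at most $\beta\delta_e/8$. So, for every node set $J$,
$$\Delta_J=-F+\Pi_JK_1+(I-\Pi_J)K_2$$
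is a stealthy attack.

Put $Z=\bar K_1-\bar K_2$ and $X=ZB_0^\top$. If $\Sigma$ is diagonal with entries in $\{0,\pm1\}$, then $\Sigma Z$ is a difference of two matrices $\bar\Delta_J$. Hence (8) and (9) give
$$\|Q\Sigma Z\|^2\lesssim\mathcal D+\psi_1,\qquad\|M_\Sigma\|\lesssim\mathcal D/t+t\psi_0,\quad\text{where } M_\Sigma=Q\Sigma X+X^\top\Sigma Q. \tag{10}$$

**Step 3: Bounding $\psi_0$.** The columns of $\bar K_1$ indexed by $S$ have disjoint supports and squared norms at least $\alpha\beta/256$. Let $z$ be the column of $Z$ indexed by some $e\in S$. On $O_e$, it equals $1-\nu_e$ times that column of $\bar K_1$. For independent random signs $\Sigma$,
$$\mathbb E\|Q\Sigma z\|^2=\sum_v(1-\mu_v)z_v^2\gtrsim\psi_0 .$$
By (10), $\psi_0\lesssim\mathcal D+\psi_1$.

**Step 4: Bounding $\psi_1$.** The rows of $\bar K_2$ are multiples of $w^\top$, so $X=\bar K_1B_0^\top$. The column norms in Step 3 then give $\|X\|\ge\psi_1/64$.

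Let $m=\max_\Sigma\|M_\Sigma\|$. For $\Sigma=\Pi_{\{v\}}$ we have $(M_\Sigma)_{vv}=2(1-\mu_v)X_{vv}$, so $|X_{vv}|\le m$. For independent random signs,
$$\mathbb E[\Sigma M_\Sigma]=(I-\operatorname{diag}\mu)X+\operatorname{diag}(X)\,Q .$$
Therefore $\frac78\|X\|\le2m$. Together with (10) and Step 3, this yields
$$\psi_1\lesssim\mathcal D/t+t(\mathcal D+\psi_1).$$
Taking $t$ to be a small absolute constant gives $\psi_1\lesssim\mathcal D$, and then $\psi_0\lesssim\mathcal D$. ∎

### A.3.1. Technical Results for Hypergraphs

**Lemma 1** (Normalization). *For an attack $\Delta$, let $W_V$ and $W_E$ be diagonal with entries $\sum_e|\Delta_{ve}|/d_v$ and $\sum_v|\Delta_{ve}|/\delta_e$. Put $T=(D_v'D_v^{-1})^{1/2}$ and $U=D_e(D_e')^{-1}$. Then*
$$P'=T^{-1}(B+\bar\Delta)U(B+\bar\Delta)^\top T^{-1},\qquad\|\bar\Delta y\|\le\sqrt\alpha\,\|W_E^{1/2}y\|\le\sqrt{\alpha\beta}\,\|y\| .$$
*Entrywise, $|T^{-1}-I|\le W_V$, $T^{-1}\le\sqrt2\,I$, $|U-I|\le2W_E$ and $\frac23I\le U\le2I$.*

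*Proof.* The identity is the definition of $P'$. Cauchy–Schwarz with weights $|\Delta_{ve}|$ gives $|x^\top\bar\Delta y|\le\|W_V^{1/2}x\|\,\|W_E^{1/2}y\|$. For $|a|\le\frac12$, we have $|(1+a)^{-1/2}-1|\le|a|$ and $|(1+a)^{-1}-1|\le2|a|$. The remaining bounds follow from $\frac12\le1+a\le\frac32$. ∎

**Lemma 2** (Fractional sets). *Let $\pi$ be a probability vector with $\max_i\pi_i\le\rho\le1$, and let $s=\max_{\pi(S)\le\rho}\|M\Pi_S\|$. If $0\le c_i\le1$ and $\sum_i\pi_ic_i\le\rho$, then $\|M\operatorname{diag}(c)M^\top\|\le2s^2$. In particular,*
$$s^2\ge\tfrac\rho2\|M\|^2,\qquad\|W_E^{1/2}B_0^\top\|^2\le2\beta s_E^2,\qquad\|W_VP\|\le\sqrt2\,\alpha s_V .$$

*Proof.* For a unit vector $x$, the sum $\sum_ic_i(M^\top x)_i^2$ is linear in $c$. It is maximized at a vertex of the feasible polytope, which has at most one fractional coordinate. The coordinates equal to 1 contribute at most $s^2$, and so does the fractional one.

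For the three consequences, take $\operatorname{diag}(c)$ equal to $\rho I$, $W_E/\beta$ and $(W_V/\alpha)^2$. The last two are feasible because $\sum_{v,e}|\Delta_{ve}|\le\min\{\alpha,\beta\}N$. ∎

**Lemma 3** (Level sets, a standard Cheeger-type estimate). *If $f,g\ge0$ are random variables with $\mathbb Ef^2=\mathbb Eg^2=1$, then*
$$(\mathbb Efg)^2\le2\int_0^\infty\Pr[f^2>t,\ g^2>t]\,dt .$$

*Proof.* Write $fg=\min\{f,g\}\max\{f,g\}$ and apply Cauchy–Schwarz. The integral equals $\mathbb E\min\{f,g\}^2$, and $\mathbb E\max\{f,g\}^2\le2$. ∎

## A.4. Analysis of Algorithm 1

*Proof of Theorem 4.* Fix one of the two triples $(M,\pi,\rho)$. We may assume $M\ne0$. A unit vector $x$ supported on a set of measure at most $\rho$ satisfies $(\sum_i\sqrt{\pi_i}|x_i|)^2\le\rho$. So $xx^\top$ is feasible in (1), and $s\le\hat s$.

**Step 1: Moments of the rounded vector.** Let $\|z\|_\pi=\sum_i\sqrt{\pi_i}|z_i|$ and $\Gamma(z)=\|z\|^2+\|z\|_\pi^2/\rho$. Suppose $\phi$ has normalized Hermite coefficients $c_k$, and $\xi,\xi'$ are standard Gaussians with correlation $\varrho$. Then $\mathbb E\phi(\xi)\phi(\xi')=\sum_kc_k^2\varrho^k$ (O'Donnell, 2014, Chapter 11).

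Apply this to $\phi(\xi)=\operatorname{sign}(\xi)\,\mathbb I[|\xi|\ge\vartheta]$. Entrywise powers of a correlation matrix are positive semidefinite, so
$$\mathbb Ezz^\top\succeq c_1^2X,\qquad c_1=\mathbb E\big[|\xi|;\,|\xi|\ge\vartheta\big]\ge\rho\max\{\vartheta,\tfrac34\}.$$
Since $\rho\ge\frac34e^{-(\vartheta+1)^2/2}$, we get $c_1^2\gtrsim\rho^2\log(e/\rho)$.

The same expansion for $|\phi|$ gives $\mathbb E|z_iz_j|\le\rho^2\sqrt{X_{ii}X_{jj}}+\rho|X_{ij}|$. Hence $\mathbb E\|z\|_\pi^2\le2\rho^2$. As $\mathbb E\|z\|^2=\rho$, we obtain $\mathbb E\Gamma(z)\le3\rho$.

**Step 2: Extracting a block.** We use the sorting argument of Candès et al. (2006). Let $S_1,S_2,\dots$ be the blocks. Any two consecutive blocks have total measure above $\rho$. For $k\ge3$, the sorting therefore gives
$$\|\Pi_{S_k}z\|\le\rho^{-1/2}\|\Pi_{S_{k-2}\cup S_{k-1}}z\|_\pi .$$
Thus $\sum_k\|\Pi_{S_k}z\|\le\sqrt2\|z\|+2\|z\|_\pi/\sqrt\rho\le\sqrt{6\Gamma(z)}$, and
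$$\|Mz\|^2\le6\,\Gamma(z)\max_k\|M\Pi_{S_k}\|^2 .$$

**Step 3: Success probability.** The variable $Y=\|Mz\|^2-c_1^2\hat s^2\,\Gamma(z)/(6\rho)$ has mean at least $c_1^2\hat s^2/2$. Since $\|z\|\le1$, Lemma 2 gives $Y\le\|M\|^2\le2\hat s^2/\rho$. Hence $\Pr[Y>0]\ge\rho^3/8$. When $Y>0$, Step 2 yields
$$s^2\ge\max_k\|M\Pi_{S_k}\|^2\ge\frac{c_1^2\hat s^2}{36\rho}\gtrsim\rho\log(e/\rho)\,\hat s^2 .$$

**Step 4: Conclusion.** If $\beta\ge\alpha$, then $(\rho_V,\rho_E)=(1,1/\kappa)$. Otherwise $(\rho_V,\rho_E)=(1/\kappa,1)$. Substituting Step 3 into Proposition 1 and Theorems 2 and 3 gives the stated ratios. By (A1), $\kappa\le\max\{|V|,|E|\}$, so the number of repetitions is polynomial. It suffices to solve (1) within a constant factor and round its value upward. ∎

## A.5. Proof of Hardness

*Proof of Theorem 5.* Put $\rho=1/\kappa$ and $q=\log\kappa>2$. Choose $\eta\le\rho/2$ small enough in terms of $\kappa$. Take an SSEH instance with vertex set $\Omega$ of large size $n$ and walk matrix $G$.

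We may assume $\zeta\le2\eta$. Indeed, a random set of $\zeta n\ge2$ vertices has expected retention at least $\zeta/2$, so otherwise there are no large No instances. Put $R=\lfloor\rho/\zeta\rfloor\ge\rho/(2\zeta)$.

**Step 1: Construction.** Let $J$ be the averaging operator on $\Omega$, and let $G_\theta=\theta G+(1-\theta)J$. Define a Markov kernel $K_\theta$ from $\Omega^R$ to $\Omega^{2R}$ as follows. Move each coordinate independently by $G_\theta$, append $R$ uniform vertices, and permute all $2R$ coordinates at random.

This kernel sends the uniform measure to the uniform measure. It therefore acts as a contraction $K_\theta:L^2(\Omega^{2R})\to L^2(\Omega^R)$. Its transition probabilities form a regular uniform weighted hypergraph $H$.

- In case (a), the hyperedges are $\Omega^R$, the nodes are $\Omega^{2R}$, and $1/\theta=\lceil(9q)^{1/2}\rceil$. Then $B=K_\theta^*$, and (A2) holds.
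- In case (b), the nodes are $\Omega^R$, the hyperedges are $\Omega^{2R}$, and $1/\theta=\lceil(9q)^{1/4}\rceil$. Then $B=K_\theta$.

Here each $L^2$ space is identified isometrically with Euclidean space. Condition (A1) holds for large $n$.

**Step 2: Yes instances.** Let $S_0$ be the promised set. Let $S\subseteq\Omega^R$ and $S^+\subseteq\Omega^{2R}$ consist of the tuples that meet $S_0$. Then $S$ has measure $m=1-(1-\zeta)^R\le\rho$, and $S^+$ has measure at most $2m$. Following the first coordinate that lies in $S_0$ gives
$$\langle\mathbf 1_S,K_\theta\mathbf 1_{S^+}\rangle\ge m\theta(1-\eta).$$
Hence $\|\Pi_SK_\theta\|^2\ge\theta^2/4$.

In case (a), $\|B_0\Pi_S\|^2\ge\theta^2/4-\rho\gtrsim1/\log\kappa$. In case (b), $\|P\Pi_S\|\ge\theta^2/4\gtrsim1/\sqrt{\log\kappa}$. By Proposition 1, flooding $S$ has the required drift.

**Step 3: No instances.** In case (a), Lemma 6 gives $s_E\le5\sqrt\rho$.

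In case (b), let $\mathcal T_\theta=(\theta I+(1-\theta)J)^{\otimes2R}$. This operator is self-adjoint and commutes with permutations of the coordinates. It satisfies $\mathcal T_\theta^2=\mathcal T_{\theta^2}$ and $K_\theta=K_1\mathcal T_\theta$. Hence $P=K_{\theta^2}K_1^*$. Lemma 6 with parameter $\theta^2$ gives $s_V\le5\sqrt\rho$.

**Step 4: Passing to flips.** The numbers $R,\theta,m,\alpha,\beta$ are rational constants. So the entries of $H$, and of the flooded matrix $H'$ from Step 2, have a polynomially bounded common denominator that can be computed without knowing $S_0$. Scale by it, and apply Lemma 7 with a polynomially bounded prime $p>\kappa+2N$.

The lift is binary, regular and uniform. It inherits (A1), and also (A2) in case (a). In the Yes case, the flood becomes an attack made of flips with at least the same drift, and it remains stealthy in case (a). In the No case, the bounds of Step 3 remain $O(\sqrt\rho)$. Theorem 2 then gives $\mathrm{Dr}\lesssim\alpha$ in case (a) and $\mathrm{Dr}\lesssim\sqrt{\alpha\beta}$ in case (b). ∎

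### A.5.1. Technical Results for the Reduction

In Lemmas 5 and 6, $|A|$ denotes the uniform measure of a set $A$.

**Lemma 5** (One step). *Let $M\ge1$ and $\varepsilon\in(0,1)$. If $\eta$ is small enough in terms of $M$ and $\varepsilon$, then every No instance with $\zeta n\ge2$ satisfies $\|\Pi_SG\|^2\le\varepsilon$ whenever $|S|\le M\zeta$.*

*Proof.* Let $\gamma=\varepsilon/4$, $\ell=\lceil8M/\gamma\rceil$ and $\eta\le\gamma/\ell$. We claim that
$$\langle\mathbf 1_A,G\mathbf 1_{A'}\rangle\le\gamma(|A|+|A'|)\qquad\text{for all }A\subseteq S,\ A'\subseteq\Omega .$$
This is immediate if $|A'|\ge|A|/\gamma$. Otherwise $|A\cup A'|\le2M\zeta/\gamma$, so the union splits into $\ell$ parts of measure at most $\zeta/2$. Apply the No promise to every union of two parts. This bounds the left side by $\ell\eta|A\cup A'|$ and proves the claim.

Now let $f,g\ge0$ be unit functions, with $f$ supported on $S$. Apply the claim to their level sets in Lemma 3. This gives $\langle f,Gg\rangle^2\le4\gamma=\varepsilon$. Since $G$ is entrywise nonnegative, such functions determine the norm. ∎

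**Lemma 6** (All small sets expand). *Let $0<\theta\le1/(3\sqrt q)$. If $\eta$ is small enough in terms of $\rho$ and $\theta$, then every No instance satisfies $\|\Pi_SK_\theta\|\le5\sqrt\rho$ for all $S\subseteq\Omega^R$ with $|S|\le\rho$.*

*Proof.* Choose an integer $k$ with $\theta^k\le\sqrt\rho$. Take $\eta$ from Lemma 5 with
$$M=\frac{2k}{\theta^2\rho},\qquad\varepsilon=\frac{\rho\theta^2}{4k}\le\frac18 .$$

**Step 1: Reduction to low degree.** Let $F\in L^2(\Omega^{2R})$ have norm at most 1. We may assume that $F$ is symmetric. On symmetric functions, $K_\theta$ acts as $G_\theta^{\otimes R}\otimes J^{\otimes R}$. This operator preserves each component of the Efron–Stein decomposition (O'Donnell, 2014, Chapter 8), and has norm at most $\theta^j$ in degree $j$. Discarding the degrees above $k$ thus changes $K_\theta F$ by at most $\sqrt\rho$. From now on, $F$ is symmetric of degree at most $k$.

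**Step 2: Revealing coordinates.** For $0\le i\le R$, let $F_i$ be $F$ with $G_\theta$ applied in its first $i$ coordinates. For uniform $x\in\Omega^R$, put $Y_i=\|F_i(x_1,\dots,x_i,\cdot)\|$. Then $Y_0\le1$ and $|K_\theta F|\le Y_R$.

Condition on $x_1,\dots,x_{i-1}$, and write $y=Y_{i-1}$. We may assume $y>0$, since otherwise $Y_i=0$. View $F_{i-1}(x_1,\dots,x_{i-1},\cdot)$ as a Hilbert-space-valued function $a+Z(x_i)$ of its first free variable, with $\mathbb EZ=0$. Let $v=\mathbb E\|Z\|^2$ be the influence of that variable, so that $\|a\|^2+v=y^2$.

This function is symmetric in more than $R$ variables and has degree at most $k$. Its influences are equal and sum to at most $ky^2$. Hence $v\le ky^2/R$. With $W=GZ$,
$$Y_i=\|a+\theta W(x_i)\|,\qquad\mathbb EW=0,\qquad\mathbb E\|W\|^2\le v .$$
In particular, $(Y_i^2)$ is a supermartingale.

**Step 3: Bad steps.** Call step $i$ *bad* if $\|W(x_i)\|>\theta y$, and *good* otherwise. By Markov's inequality, the bad values of $x_i$ have measure at most $k/(\theta^2R)\le M\zeta$. Pointwise, $\|W\|\le G\|Z\|$. So Lemma 5 gives
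$$\mathbb E[\|W\|^2;\text{bad}]\le\varepsilon v. \tag{11}$$
On a bad step $Y_i\le2\|W\|/\theta$. Therefore
$$\mathbb E[Y_i^2;\text{bad}]\le4\varepsilon v/\theta^2\le\rho y^2/R. \tag{12}$$

**Step 4: Good steps.** We show that $\mathbb E[Y_i^q;\text{good}]\le y^q$. By homogeneity, take $y=1$. Then $Y_i^2=1-v+2\theta\langle a,W\rangle+\theta^2\|W\|^2$, so
$$Y_i^q\le e^{-qv/2}e^{\xi},\qquad\xi=q\theta\langle a,W\rangle+\tfrac q2\theta^2\|W\|^2 .$$
On a good step $|\xi|\le\frac32q\theta\|W\|\le1$, and hence $e^\xi\le1+\xi+\xi^2$. By (11),
$$\|\mathbb E[W;\text{good}]\|=\|\mathbb E[W;\text{bad}]\|\le\varepsilon v/\theta .$$
Using $q\theta^2\le\frac19$, we conclude that
$$\mathbb E[e^\xi;\text{good}]\le1+qv\big(\varepsilon+\tfrac12\theta^2+\tfrac94q\theta^2\big)\le1+\tfrac{qv}2\le e^{qv/2}.$$

**Step 5: Conclusion.** Let $\mathcal A$ be the event that all $R$ steps are good. Iterating Step 4 gives $\mathbb E[Y_R^q;\mathcal A]\le1$. By Hölder's inequality,
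$$\|\mathbf 1_{S\cap\mathcal A}Y_R\|\le\rho^{1/2-1/q}=e\sqrt\rho .$$
By the supermartingale property and (12),
$$\mathbb E[Y_R^2;\mathcal A^c]\le\sum_{i=1}^R\mathbb E[Y_i^2;\text{step }i\text{ is bad}]\le\rho .$$
Including the error from Step 1, we obtain $\|\Pi_SK_\theta\|\le(e+2)\sqrt\rho$. ∎

**Lemma 7** (Binary lift). *Let $p$ be prime. Every hypergraph $H$ with entries in $\{0,\dots,p-1\}$ has an explicit binary lift $\tilde H$, with $p^2$ copies of each node and hyperedge, such that:*

*(i) the copies have degrees $pd_v$ and sizes $p\delta_e$;*

*(ii) $\tilde s_E\le\sqrt2\,s_E+p^{-1/2}$ and $\tilde s_V\le\sqrt2\,s_V+p^{-1}$;*

*(iii) if $H'$ also has entries in $\{0,\dots,p-1\}$ and $H'-H$ is an attack, then $\tilde H'-\tilde H$ is an attack with at least the same drift.*

*Proof.* We use point–line incidences in $\mathbb F_p^2$. For $a\in\mathbb F_p$ and $x,y\in\mathbb F_p^2$, let
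$$C_a(x,y)=\mathbb I[x_1y_1+x_2+y_2=a].$$
These matrices have disjoint supports and $p$ ones in each row and column. Counting the common ones of two rows gives $C_aC_a^\top=pI+\mathbf 1\mathbf 1^\top-I_p\otimes\mathbf 1_p\mathbf 1_p^\top$. Hence $\|C_a-pJ\|\le\sqrt p$, where $J$ now averages over $\mathbb F_p^2$.

Let the $(v,e)$ block of $\tilde H$ be $\sum_{0\le a<H_{ve}}C_a$. This gives (i). It also gives $\tilde B=B\otimes J+B_\perp$. The $(v,e)$ block of $B_\perp$ is annihilated by $J$ on both sides and has norm at most $B_{ve}/\sqrt p$. Therefore $\|B_\perp\|\le p^{-1/2}$, and
$$\tilde B_0=B_0\otimes J+B_\perp,\qquad\tilde P=P\otimes J+B_\perp B_\perp^\top .$$

If a set $\tilde S$ contains a fraction $c_i$ of the copies of each index $i$, then
$$\|(M\otimes J)\Pi_{\tilde S}\|^2=\|M\operatorname{diag}(c)M^\top\| .$$
Lemma 2 now gives (ii).

Finally, the $(v,e)$ blocks of $\tilde H$ and $\tilde H'$ differ in $p|H'_{ve}-H_{ve}|$ entries of each row and column. So the budgets hold. On vectors that are constant over the copies of each node, $\tilde P-\tilde P'$ acts as $P-P'$. This proves (iii). ∎
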